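# ON THE ASYMPTOTICS OF THE MODIFIED BLOCK SOR ALGORITHM FOR INDEFINITE SYMMETRIC LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## SECTION 1

## BACKGROUND

### 1.1. Introduction to the Problem.

In [3], Cottle, Golub and Sacher proposed a block successive overrelaxation (SOR) method, their Algorithm IV, for the linear complementarity problem $(q,M)$:

$$q+Mz\ge 0,\qquad z\ge 0,\qquad z^T(q+Mz)=0 .$$

Here $M\in R^{N\times N}$ is partitioned into blocks $M_{ij}$, $i,j=1,\dots,m$. Their main result, Theorem 2 of [3], is that the iterates $z^k$ converge to the solution when $M$ is positive definite and the relaxation parameter $\omega$ lies in $(0,2)$. That theorem also needs $M$ to be symmetric; see Example 1 below.

In this paper we assume only that

(i) $M$ is symmetric,

(ii) each diagonal block $M_{ii}$ is positive definite.

Thus $M$ may be indefinite, the problem may have no solution, and the associated quadratic program may be unbounded. The vector $q$, the starting point $z^0\ge0$ and the parameter $\omega\in(0,2)$ are arbitrary. There are three results.

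Theorem 1 shows that every run of Algorithm IV converges geometrically to a solution, grows exactly linearly, or grows exponentially. No intermediate behavior occurs.

The other two results concern *stationary* runs, defined in Section 2.2. These include all runs with $\omega\le1$, all runs with $1\times1$ blocks, and all runs of a projected variant that solves subproblems of the same kind.

Theorem 2 shows that a stationary run of linear growth either approaches a ray at a geometric rate or keeps changing its direction by at least a fixed amount.

Theorem 3 treats block tridiagonal matrices, the class that motivated [3], and more generally consistently ordered matrices. For these, every stationary run has exactly one of the forms

$$z^k=u+O(\theta^k),\qquad z^k=u+kv+O(\theta^k),\qquad z^k=\lambda^k\big(u+O(\theta^k)\big),$$

where $0<\theta<1$. In the first form $u$ solves $(q,M)$. In the second $v\neq0$. In the third $u\ne0$ and $\lambda>1$. The drift $v$ and the factor $\lambda$ belong to finite sets that do not depend on $z^0$.

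Section 4 shows that Theorem 3 fails if either stationarity or the ordering hypothesis is dropped.

### 1.2. Limitations of Earlier Convergence Results.

Cryer [4] proved convergence of the point method for symmetric positive definite $M$. Mangasarian [14] showed, for a general class of relaxation methods with symmetric $M$, that accumulation points are solutions. He also gave conditions under which such points exist for copositive-plus matrices. Luo and Tseng [12] proved convergence of splitting methods for solvable semidefinite problems; see also De Pierro and Iusem [6].

The closest earlier result is that of Luo and Tseng [13]. They prove linear convergence of regular splitting methods for symmetric, possibly indefinite $M$, provided the quadratic objective is bounded below on the feasible set. The convergent case of Theorem 1 is essentially theirs, and Proposition 1 below follows their strategy. Our contribution is the description of the runs that do not converge.

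The results on divergent runs known to us assume convexity. Dax [5] conjectured that cyclic relaxation for an infeasible convex problem produces a convergent sequence plus $k$ times a fixed vector. Drift vectors are used to detect infeasibility in primal-dual methods [2] and in randomized coordinate methods [15]. The analyses in [2] and [15] rest on nonexpansiveness, which is not available for indefinite $M$. Example 3 shows that a drift vector need not exist even when $M$ is copositive.

Three further ideas are borrowed. The variational inequality that defines $v$ in Section 2.5 is analogous to the one used for cycles of projections in [1]. The quantity $\Psi_k$ in Section 3.2 imitates the energies in similarity variables used for blow-up problems [7]. The rescaling in Section 3.3 is Young's [16].

## SECTION 2

## THE ALGORITHM FOR A GENERAL SYMMETRIC MATRIX

### 2.1. Introduction.

Assumptions (i) and (ii) hold throughout Sections 2 and 3. Write $M=D+L+L^T$, where $D$ is block diagonal and $L$ is strictly block lower triangular. Put

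$$B=\omega^{-1}D+L,\qquad \gamma=\frac1\omega-\frac12>0,\qquad d^k=z^{k+1}-z^k .$$

Then

$$x^TBx=\gamma\,x^TDx+\tfrac12x^TMx\quad\text{for all }x. \tag{1}$$

We write $x_i$ for a block of $x$, $(x)_j$ for a single component, and $x_I$ for the components in an index set $I$. The norm $\|\cdot\|$ is Euclidean. The symbol $O(\theta^k)$ always refers to some $\theta\in(0,1)$, which may change from line to line. Dependence of a constant on $M$ includes dependence on the partition.

For a symmetric matrix $A$, let $S(A)$ be the solution set of $(0,A)$. It is a closed cone, and it need not be convex. Put $S=S(M)$ and $f(z)=\frac12z^TMz+q^Tz$.

The matrix $M$ is *copositive* if $x^TMx\ge0$ for all $x\ge0$. It is *copositive-plus* if, in addition, $x\ge0$ and $x^TMx=0$ imply $Mx=0$.

We use two standard facts.

*Hoffman's bound* [10]. The distance from a point to a nonempty polyhedron is at most a constant times the norm of the violation of the defining linear constraints. The constant depends only on their coefficient matrix.

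*The theorem of Lions and Stampacchia* [11]. Let $K$ be a closed convex cone, and suppose $x^TGx>0$ for all nonzero $x$ in the span of $K$. Then for each $c$ there is a unique $v\in K$ such that $(c+Gv)^Tv=0$ and $(c+Gv)^Tx\ge0$ for all $x\in K$.

### 2.2. Algorithm IV and Its Projected Variant.

One sweep of the method of [3] performs the following two steps for $i=1,\dots,m$ in turn. We omit the stopping test.

**Algorithm IV.**

*Step 1.* Put $c_i^k=q_i+\sum_{j<i}M_{ij}z_j^{k+1}+\sum_{j>i}M_{ij}z_j^k$, and let $\bar z_i^k$ solve $(c_i^k,M_{ii})$.

*Step 2.* Let $\omega_i^k$ be the largest $t\le\omega$ for which $z_i^k+t(\bar z_i^k-z_i^k)\ge0$. Put $z_i^{k+1}=z_i^k+\omega_i^k(\bar z_i^k-z_i^k)$.

Since $\bar z_i^k\ge0$, we have $\min(1,\omega)\le\omega_i^k\le\omega$. The next method, due to Glowinski [8], replaces the ratio test of Step 2 by a projection.

**Algorithm IV′.** For $i=1,\dots,m$, let $z_i^{k+1}$ solve
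$$\big(c_i^k+(1-\omega^{-1})M_{ii}z_i^k,\ \omega^{-1}M_{ii}\big).$$

In both methods, the subproblems of one sweep supply vectors $y^k,w^k\ge0$ with $(y^k)^Tw^k=0$ and

$$d^k=\Sigma_k(y^k-z^k),\qquad w^k=q+Mz^k+G_kd^k. \tag{2}$$

For Algorithm IV, take $y^k=\bar z^k$, $\Sigma_k=\operatorname{diag}(\omega_i^kI)$ and $G_k=D\Sigma_k^{-1}+L$. For Algorithm IV′, take $y^k=z^{k+1}$, $\Sigma_k=I$ and $G_k=B$.

We call a run *stationary* if, for a fixed $s\in\{1,\omega\}$ and all large $k$, it satisfies (2) with

$$\Sigma_k=sI,\qquad G_k=B. \tag{3}$$

Every run of Algorithm IV′ is stationary. A run of Algorithm IV is stationary if the ratio test shortens only finitely many steps, and hence whenever $\omega\le1$. It is also stationary if $\omega\ge1$ and all blocks are $1\times1$. In that case the two algorithms coincide [3, Proposition 1], and we use the vectors $y^k,w^k$ of Algorithm IV′.

### 2.3. Estimates for Sequences of Steps.

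We shall apply the same estimates to shifted and rescaled iterates, so we state them for an arbitrary symmetric matrix $A$. In this subsection, $f_p(x)=\frac12x^TAx+p^Tx$.

Fix $\alpha>0$. An *$\alpha$-step for $(p,A)$* is a quadruple $(x,e,y,w)$ with $x,y,w\ge0$, $y^Tw=0$ and

$$e=\Sigma(y-x),\qquad w=p+Ax+Ge,\qquad e^T(G-\tfrac12A)e\ge\alpha\|e\|^2,$$

where $\Sigma$ is diagonal with entries at least $\alpha$, and $\|G\|\le1/\alpha$. To each step we attach the number

$$E=x^Tw+\|e\|^2 .$$

For both algorithms, $(d^k)^T(G_k-\frac12M)d^k\ge\gamma(d^k)^TDd^k$. Hence $(z^k,d^k,y^k,w^k)$ is an $\alpha$-step for $(q,M)$, with $\alpha$ depending only on $M$ and $\omega$.

**Lemma 1.** *An $\alpha$-step for $(p,A)$ satisfies*
$$f_p(x+e)\le f_p(x)-\alpha E,\qquad \|y-x\|+\|w-Ax-p\|\le2\|e\|/\alpha .$$

*Proof.* Since $y$ and $w$ are complementary and $\Sigma$ is diagonal, $e^Tw=-x^T\Sigma w\le-\alpha x^Tw$. Moreover,
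$$f_p(x+e)-f_p(x)=e^Tw-e^T(G-\tfrac12A)e .$$
This gives the first inequality. The second follows from the bounds on $\Sigma$ and $G$. ∎

**Lemma 2.** *Given $(p,A)$, there are a finite set $\Gamma$ of real numbers and constants $\varepsilon,C_1>0$ with the following property. Let $x,y,w\ge0$ with $y^Tw=0$, and put $R=\|y-x\|+\|w-Ax-p\|$. If $R\le\varepsilon$, then*
$$\operatorname{dist}\big(f_p(x)-x^Tw,\ \Gamma\big)\le C_1R^2 .$$
*If $p=0$, this holds for every $R$ with $\Gamma=\{0\}$, and also $\operatorname{dist}(x,S(A))\le C_1R$.*

*Proof.* Put $r=w-Ay-p$, so that $\|r\|\le(1+\|A\|)R$. Let $I$ be the support of $y$. Then $w_I=0$, so
$$A_{II}y_I+p_I=-r_I .$$

There are finitely many index sets. We can therefore choose $\varepsilon$ so small that $R\le\varepsilon$ forces $p_I$ to lie in the range of $A_{II}$. When $p=0$, no restriction on $R$ is needed. With $\dagger$ denoting the pseudoinverse, expansion of $r_I^TA_{II}^\dagger r_I$ gives
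$$f_p(y)=-\tfrac12p_I^TA_{II}^\dagger p_I+\tfrac12r_I^TA_{II}^\dagger r_I .$$
Let $\Gamma$ consist of the possible values of the first term, with the value $0$ for empty $I$. For $h=x-y$ we have
$$f_p(x)=f_p(y)+x^Tw-r^Th+\tfrac12h^TAh ,$$
and the first estimate follows.

If $p=0$, consider the polyhedral cone
$$\{\xi:\ \xi_I\ge0,\ \xi_{I^c}=0,\ (A\xi)_I=0,\ (A\xi)_{I^c}\ge0\}\subset S(A).$$
Since $Ay=w-r$, the point $y$ violates its constraints by at most $\|r\|$. Hoffman's bound gives the last assertion. ∎

Taking $R=0$ shows that $f_p$ has only finitely many values on the solution set of $(p,A)$.

**Proposition 1.** *Let $(x^k,e^k,y^k,w^k)$ be $\alpha$-steps for $(p+r^k,A)$, where $r^k=O(\theta^k)$. Suppose that $f_p(x^{k+1})=f_p(x^k+e^k)$ for all $k$. Then either $e^k=O(\theta^k)$, or*
$$\limsup_{k\to\infty} f_p(x^k)/k\le-\kappa ,$$
*where $\kappa>0$ depends only on $p$, $A$ and $\alpha$.*

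*Proof.* Choose $\tau\in(0,1)$ with $r^k=O(\tau^k)$. Lemma 1 gives
$$f_p(x^{k+1})\le f_p(x^k)-\alpha E_k-(r^k)^Te^k\le f_p(x^k)-\tfrac\alpha2E_k+\tfrac1{2\alpha}\|r^k\|^2 .$$
Hence, for a large enough constant $c$, the numbers $a_k=f_p(x^k)+c\tau^{2k}$ satisfy
$$a_k-a_{k+1}\ge\tfrac\alpha2\,(E_k+\tau^{2k}). \tag{4}$$
The residual of Lemma 2 for $(p,A)$ satisfies $R_k\le2\|e^k\|/\alpha+\|r^k\|$.

*Case 1. The $a_k$ are bounded below.* Then $E_k\to0$ and $R_k\to0$. By Lemma 2 and (4), there is a $C>1$ such that
$$\operatorname{dist}(a_k,\Gamma)\le C(a_k-a_{k+1})\quad\text{for large }k .$$
The limit $a$ of the decreasing sequence $a_k$ therefore belongs to $\Gamma$. Since $\Gamma$ is finite, the left side eventually equals $a_k-a$. Thus $a_{k+1}-a\le(1-1/C)(a_k-a)$, and (4) gives $e^k=O(\theta^k)$.

*Case 2. $a_k\to-\infty$.* Whenever $R_k\le\varepsilon$, Lemma 2 gives $f_p(x^k)\ge\min\Gamma-C_1\varepsilon^2$. So for large $k$ we have $R_k>\varepsilon$, and hence $\|e^k\|\ge\alpha\varepsilon/4$. By (4) we may take $\kappa=\alpha^3\varepsilon^2/32$. ∎

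The next result concerns the quadratic part of the objective alone. It separates linear from exponential growth.

**Proposition 2.** *There are constants $\beta\in(0,1)$ and $b>0$, depending only on $A$ and $\alpha$, with the following property. Let $(x^k,e^k,y^k,w^k)$ be $\alpha$-steps for $(p^k,A)$, with $x^{k+1}=x^k+e^k$ and $\|p^k\|\le P$. Put $\varphi_k=\frac12(x^k)^TAx^k$ and $\eta=bP^2/\beta$.*

(i) *If $\varphi_l<-\eta$ for some $l$, then $\varphi_k\le-c(1+\beta)^k$ for some $c>0$ and all $k\ge l$.*

(ii) *Otherwise $\limsup|\varphi_k|\le\eta$, $\ \limsup E_k\le3\eta/\beta$, and $\operatorname{dist}(x^k,S(A))$ is bounded.*

*Proof.* By Lemma 1,
$$\varphi_{k+1}-\varphi_k\le-\alpha E_k+P\|e^k\|\le-\tfrac\alpha2E_k+\tfrac1{2\alpha}P^2 .$$
Now apply Lemma 2 with linear term zero. Its residual is at most $2\|e^k\|/\alpha+P$, so
$$|\varphi_k|\le C(E_k+P^2),\qquad \operatorname{dist}(x^k,S(A))\le C(\|e^k\|+P),$$
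where $C$ depends only on $A$ and $\alpha$. Choose $\beta<1$ with $\beta(C+1)\le\alpha/2$, and put $b=\beta C+1/(2\alpha)$. Then
$$\varphi_{k+1}\le\varphi_k-\beta|\varphi_k|-\beta E_k+\beta\eta . \tag{5}$$

From (5) we obtain both
$$\varphi_{k+1}+\eta\le(1+\beta)(\varphi_k+\eta)\qquad\text{and}\qquad\varphi_{k+1}-\eta\le(1-\beta)(\varphi_k-\eta).$$
The first inequality proves (i). The second gives $\limsup\varphi_k\le\eta$, while in case (ii) $\varphi_k\ge-\eta$ for all $k$. Finally, (5) gives $\beta E_k\le\varphi_k-\varphi_{k+1}+\beta\eta$, and the remaining assertions follow. ∎

### 2.4. The Three Rates of Growth of Algorithm IV.

**Theorem 1.** *Let $M$ be symmetric with positive definite diagonal blocks. Let $q$, $z^0\ge0$ and $\omega\in(0,2)$ be arbitrary. Every run of Algorithm IV or IV′ satisfies exactly one of the following.*

(a) *$z^k=z^*+O(\theta^k)$, where $z^*$ solves $(q,M)$.*

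(b) *For all large $k$,*
$$q^Tz^k\le-ck\qquad\text{and}\qquad\|z^k\|\le Ck,$$
*where $c,C>0$ depend only on $M$, $q$ and $\omega$. The sequences $d^k$, $(z^k)^TMz^k$, $(z^k)^Tw^k$ and $\operatorname{dist}(z^k,S)$ are bounded.*

(c) *There are $\rho_1,\rho_2>1$ such that, for all large $k$,*
$$(z^k)^TMz^k\le-\rho_1^{2k}\qquad\text{and}\qquad\|z^k\|\le\rho_2^k .$$

*Proof.* The norm $\|z^k\|$ is bounded in (a), of exact order $k$ in (b), and exponentially large in (c). So the cases exclude one another.

If $\xi$ solves a problem $(g,Q)$ with $Q$ symmetric positive definite, then $\xi^TQ\xi=-g^T\xi$, and so $\|\xi\|\le\|g\|/\lambda_{\min}(Q)$. Applying this to the successive subproblems gives $\|z^{k+1}\|\le C'(1+\|z^k\|)$. The growth is therefore at most exponential.

Apply Proposition 2 with $p^k=q$. Its first alternative gives (c). Suppose its second alternative holds. Then the four sequences listed in (b) are bounded, and $\limsup\|z^k\|/k\le(3\eta/\beta)^{1/2}$.

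Now apply Proposition 1 with $p=q$ and $r^k=0$. If $d^k=O(\theta^k)$, then $z^k$ converges geometrically to some $z^*$. By (2), $y^k\to z^*$ and $w^k\to q+Mz^*$, so (a) holds. Otherwise $\limsup f(z^k)/k\le-\kappa$. The quadratic part of $f(z^k)$ is bounded, so (b) holds with $c=\kappa/2$. ∎

If $M$ is positive definite, then $S=\{0\}$, and both (b) and (c) are impossible. This recovers Theorem 2 of [3] for symmetric $M$. More generally, we have the following.

**Corollary 1.** *Under the hypotheses of Theorem 1, fix $q$ and $\omega$.*

(i) *Case (c) occurs for some $z^0$ if and only if $M$ is not copositive.*

(ii) *Case (a) occurs for every $z^0$ if and only if $f$ is bounded below on the nonnegative orthant.*

(iii) *Let $M$ be copositive-plus. Then (a) holds if $(q,M)$ is solvable, and (b) holds otherwise. In case (b), every limit point $x$ of $z^k/k$ satisfies $x\ge0$, $Mx=0$ and $q^Tx<0$.*

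*Proof.* Copositivity excludes (c). If $M$ is not copositive, choose $z^0\ge0$ with $\frac12(z^0)^TMz^0<-\eta$ and use Proposition 2. This proves (i).

In (b) and (c), $f(z^k)\to-\infty$. In (a), $f(z^0)\ge f(z^*)\ge\min\Gamma$. This proves (ii).

In (iii) we have $S\subset\ker M$, so the limit points in case (b) have the stated properties. Such an $x$ gives $x^T(q+Mz)<0$ for every $z$, so the problem has no solution. ∎

### 2.5. On the Direction of Linearly Growing Iterates.

**Theorem 2.** *Under the hypotheses of Theorem 1, there is a $\delta>0$, depending only on $M$, $q$ and $\omega$, such that every stationary run in case (b) satisfies exactly one of the following.*

(b1) *$z^k=u+kv+O(\theta^k)$, where $v\in S$ and $q^Tv=-\gamma\,v^TDv<0$. The vector $v$ belongs to a finite set determined by $M$, $q$ and $\omega$.*

(b2) *For some component $j$,*
$$\liminf_{k\to\infty}\frac{(Mz^k)_j}{k}=0,\qquad\limsup_{k\to\infty}\frac{(Mz^k)_j}{k}\ge\delta .$$
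*In particular, neither $z^k/k$ nor $z^k/\|z^k\|$ converges.*

*Proof.* The two cases clearly exclude each other. We may discard finitely many iterates and assume that (3) always holds.

Since $0\le w^k=Mz^k+O(1)$, the components of $Mz^k$ are bounded below. Let
$$J=\{j:\ \liminf\,(Mz^k)_j/k=0\}.$$
If $j\notin J$, then for large $k$ we have $(w^k)_j>0$. Hence $(y^k)_j=0$ and $(z^{k+1})_j=(1-s)(z^k)_j$. Thus $z^k_{J^c}=O(\theta^k)$. In particular, $J$ is not empty.

Put $A=M_{JJ}$ and $K=\{\xi\ge0:\ A\xi=0\}$. By (1), $\xi^TB_{JJ}\xi=\gamma\,\xi^TD_{JJ}\xi$ on $\ker A$. The theorem of Lions and Stampacchia gives a unique $v\in K$ for which $p=q_J+B_{JJ}v$ satisfies
$$p^Tv=0,\qquad p^T\xi\ge0\quad\text{for all }\xi\in K. \tag{6}$$

Let $f_p$ be formed with this $A$, and define
$$x^k=z_J^k+v/s,\qquad e^k=d_J^k-v .$$
By (2), (3) and $Av=0$,
$$e^k=s(y_J^k-x^k),\qquad w_J^k=p+r^k+Ax^k+B_{JJ}e^k .$$
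Here $r^k=M_{JJ^c}z_{J^c}^k+B_{JJ^c}d_{J^c}^k=O(\theta^k)$. By (1), the quadruples $(x^k,e^k,y_J^k,w_J^k)$ are $\alpha$-steps for $(p+r^k,A)$, with $\alpha$ depending only on $M$ and $\omega$.

The function $f_p$ is invariant under translation along $v$, and $x^{k+1}=x^k+e^k+v$. Proposition 1 therefore applies.

*Case 1. $e^k=O(\theta^k)$.* Extend $v$ by zeros outside $J$. Then $z^k-kv$ converges geometrically. We have $v\ne0$ because $z^k$ is unbounded, and $v\in S$ because $\operatorname{dist}(z^k,S)$ is bounded. By (6) and (1), $q^Tv=-\gamma v^TDv$. Since $v$ is determined by $J$, (b1) holds.

*Case 2. $\limsup f_p(x^k)/k\le-\kappa_J$.* Since $z^k=O(k)$ and $z^k_{J^c}=O(\theta^k)$,
$$f_p(x^k)=f_p(z_J^k)=\tfrac12(z^k)^TMz^k+p^Tz_J^k+o(1)=p^Tz_J^k+O(1).$$
In particular $p\ne0$. Hoffman's bound gives $\operatorname{dist}(z_J^k,K)\le H_J\|Az_J^k\|$ for a constant $H_J>0$. Together with (6), this yields
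$$p^Tz_J^k\ge-H_J\|p\|\,\|Az_J^k\| .$$
Since $Az_J^k=(Mz^k)_J+o(1)$, we conclude that
$$\liminf_{k\to\infty}\frac{\|(Mz^k)_J\|}{k}\ge\frac{\kappa_J}{H_J\|p\|}.$$
The components of $Mz^k$ are bounded below. So (b2) holds for some $j\in J$, with $\delta_J=\kappa_J/(\sqrt N H_J\|p\|)$. Take $\delta$ to be the least of these finitely many numbers. ∎

If $M$ is copositive-plus, then $Mz^k$ is bounded in case (b). Hence (b2) is impossible and $J$ contains every index. A stationary run on an unsolvable problem then has the form (b1), with $v$ independent of $z^0$. For semidefinite $M$ this is the form conjectured in [5].

For other matrices (b2) does occur. The next section shows that block tridiagonal structure excludes it without any convexity.

## SECTION 3

## THE BLOCK TRIDIAGONAL PROBLEM

### 3.1. Consistent Orderings.

The partitioned matrix $M$ is *consistently ordered* [16] if there are integers $\ell_1,\dots,\ell_m$ such that
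$$\ell_i-\ell_j=1\quad\text{whenever } i>j \text{ and } M_{ij}\ne0 .$$
A block tridiagonal matrix has this property with $\ell_i=i$. So does a five-point difference matrix with $1\times1$ blocks in the natural ordering.

Put $\Lambda=\operatorname{diag}(\ell_iI)$. Then $L-L^T=\Lambda M-M\Lambda$, and therefore
$$B=\gamma D+\tfrac12M+\tfrac12(\Lambda M-M\Lambda). \tag{7}$$

Throughout this section, $M$ is consistently ordered, the run is stationary, and $k$ is large enough for (3) to hold.

### 3.2. Runs of Linear Growth.

Write $\langle x,y\rangle=x^TDy$ and $|x|^2=x^TDx$. Let $\Delta$ denote the forward difference in $k$, and put $\zeta^k=z^k/k$. Then
$$\Delta\zeta^k=\frac{d^k-\zeta^k}{k+1}. \tag{8}$$

**Proposition 3.** *In case (b), $\ \sum_k|d^k-\zeta^k|^2/k<\infty$.*

*Proof.* Put $f_k=f(z^k)$ and $\chi_k=(z^k)^T\Lambda Mz^k$. We omit the superscript $k$ on vectors. By Theorem 1, $d$, $z^Tw$ and $z^TMz$ are bounded, and $w=Mz+O(1)$.

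Complementarity gives $(d)_j(w)_j=-s(z)_j(w)_j$ for each $j$. The products $(z)_j(w)_j$ are nonnegative with bounded sum. Hence $d^Tw$, $(\Lambda d)^Tw$ and $(\Lambda z)^Tw$ are bounded. Substituting $w=Mz+O(1)$, we find
$$d^TMz=O(1),\qquad(\Lambda d)^TMz=O(1),\qquad\chi_k=O(k).$$
It follows that
$$\Delta\chi_k=z^T\Lambda Md+O(1)=z^T(\Lambda M-M\Lambda)d+O(1).$$

Now insert (7) into $z^Tw=q^Tz+z^TMz+z^TBd$. The result is
$$f_k+\gamma\langle z,d\rangle+\tfrac12\Delta\chi_k=O(1). \tag{9}$$
We also have $f_k=O(k)$, $\Delta f_k=O(1)$, and, by (1),
$$\Delta f_k=d^Tw-\gamma|d|^2\le-\gamma|d|^2. \tag{10}$$

Consider the bounded sequence
$$\Psi_k=\frac{f_k}{k}+\frac\gamma2|\zeta^k|^2-\frac{\chi_k}{2k^2}.$$
By (8), (9) and (10), its three terms satisfy

$$\Delta\frac{f_k}{k}=\frac{\Delta f_k}{k}-\frac{f_k}{k^2}+O(k^{-2})\le\frac\gamma k\big(\langle\zeta,d\rangle-|d|^2\big)+\frac{\Delta\chi_k}{2k^2}+O(k^{-2}),$$

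$$\Delta\,\frac\gamma2|\zeta^k|^2=\frac\gamma k\langle\zeta,d-\zeta\rangle+O(k^{-2}),$$

$$\Delta\frac{\chi_k}{2k^2}=\frac{\Delta\chi_k}{2k^2}+O(k^{-2}).$$

Consequently
$$\Delta\Psi_k\le-\frac\gamma k|d^k-\zeta^k|^2+O(k^{-2}),$$
and summation finishes the proof. ∎

**Proposition 4.** *In case (b), the sequence $z^k/k$ converges.*

*Proof.* Let $T_n=\sum_{k\ge n}|d^k-\zeta^k|^2/k$, so that $T_n\to0$. The sum of $1/k$ over $n\le k\le2n$ lies between $1/2$ and $2$. Hence some $k$ in this range has $|d^k-\zeta^k|^2\le2T_n$. By (8) and the Cauchy–Schwarz inequality, every $k$ in this range has $|\zeta^k-\zeta^n|^2\le2T_n$.

It follows that for each limit point $x$ of $\zeta^k$ there is a subsequence along which both $\zeta^k\to x$ and $d^k\to x$. Pass to a further subsequence on which $y^k$ has a fixed support $I$. Along it, $y^k/k\to x$, $w^k/k\to Mx$ and $w_I^k=0$. Therefore
$$x_{I^c}=0,\qquad M_{II}x_I=0. \tag{11}$$

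By (2) and (3), $w^k=My^k+q+(B-M/s)d^k$. So $\big(q+(B-M/s)d^k\big)_I$ lies in the range of $M_{II}$. Passing to the limit and using $(Mx)_I=0$, we obtain
$$(q+Bx)_I\in\operatorname{range}M_{II}. \tag{12}$$

For each $I$, at most one vector satisfies (11) and (12). Indeed, if $h$ is the difference of two such vectors, then $h_{I^c}=0$, $h_I\in\ker M_{II}$ and $(Bh)_I\in\operatorname{range}M_{II}$. Thus $h^TBh=h^TMh=0$, and (1) gives $h=0$.

The bounded sequence $\zeta^k$ therefore has finitely many limit points. Since $\Delta\zeta^k\to0$, it has only one. ∎

### 3.3. Runs of Exponential Growth.

**Proposition 5.** *In case (c), there are $\lambda>1$ and $u\ne0$ such that $z^k=\lambda^k(u+O(\theta^k))$. Moreover, the vector $x$ with blocks $x_i=\lambda^{-\ell_i/2}u_i$ solves $(0,\ \mu D+L+L^T)$, where*
$$\mu=\frac{\lambda+\omega-1}{\omega\sqrt\lambda}. \tag{13}$$

*Proof.* Let $\lambda=\limsup\|z^k\|^{1/k}$. By Theorem 1, $1<\lambda<\infty$. Define $\mu$ by (13), and put
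$$x_i^k=\lambda^{-k-\ell_i/2}z_i^k,\qquad \tilde w_i^k=\lambda^{-k-(\ell_i+1)/2}w_i^k,\qquad r_i^k=\lambda^{-k-(\ell_i+1)/2}q_i .$$
Let $e^k=x^{k+1}-x^k$. By the choice of $\lambda$,
$$\limsup_{k\to\infty}\|x^k\|^{1/k}=1. \tag{14}$$

The $i$-th block of the equation for $w^k$ is
$$w_i^k=q_i+\sum_{j<i}M_{ij}z_j^{k+1}+\sum_{j>i}M_{ij}z_j^k+M_{ii}\big(\omega^{-1}z_i^{k+1}+(1-\omega^{-1})z_i^k\big).$$
The nonzero terms have $\ell_j=\ell_i-1$ in the first sum and $\ell_j=\ell_i+1$ in the second. Dividing by $\lambda^{k+(\ell_i+1)/2}$ gives
$$\tilde w^k=r^k+Ax^k+Ge^k,\qquad A=\mu D+L+L^T,\qquad G=\frac{\sqrt\lambda}{\omega}D+L .$$
For every vector $e$,
$$e^T(G-\tfrac12A)e=\frac{\lambda+1-\omega}{2\omega\sqrt\lambda}\,e^TDe ,$$
and the coefficient on the right is positive.

Next, $sy^k=z^{k+1}-(1-s)z^k$, and so
$$s\,y_i^k=\lambda^{k+\ell_i/2}\big((\lambda-1+s)x_i^k+\lambda e_i^k\big).$$
Put $s'=(\lambda-1+s)/\lambda>0$ and $\tilde y^k=x^k+e^k/s'$. Each block of $\tilde y^k$ is a positive multiple of the corresponding block of $y^k$. Thus $\tilde y^k$ is nonnegative and complementary to $\tilde w^k$. We have shown that, for some $\alpha>0$, the quadruples $(x^k,e^k,\tilde y^k,\tilde w^k)$ are $\alpha$-steps for $(r^k,A)$, with $r^k=O(\lambda^{-k})$.

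Apply Proposition 1 with $p=0$. Its second alternative would give $(x^k)^TAx^k\to-\infty$. Proposition 2 would then make $\|x^k\|$ grow exponentially, contrary to (14). Hence $e^k=O(\theta^k)$, and $x^k=x+O(\theta^k)$ for some $x$.

By (14) again, $x\ne0$. Finally, $\tilde y^k\to x$ and $\tilde w^k\to Ax$, so $x$ solves $(0,A)$. ∎

### 3.4. The Asymptotic Form of the Iterates.

**Theorem 3.** *Let $M$ be symmetric and consistently ordered (for instance, block tridiagonal), with positive definite diagonal blocks. Let $q$, $z^0\ge0$ and $\omega\in(0,2)$ be arbitrary. Every stationary run of Algorithm IV, and every run of Algorithm IV′, has exactly one of the following forms.*

(A) *$z^k=u+O(\theta^k)$, where $u$ solves $(q,M)$.*

(B) *$z^k=u+kv+O(\theta^k)$, where $v$ solves $(0,M)$ and $q^Tv=-\gamma\,v^TDv<0$.*

(C) *$z^k=\lambda^k(u+O(\theta^k))$, where $u\ne0$, $\lambda>1$, and*
$$(\lambda+\omega-1)^2=\lambda\,\omega^2\mu^2$$
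*for some $\mu>1$ such that $(0,\ \mu D+L+L^T)$ has a nonzero solution.*

*The vector $v$ and the number $\lambda$ belong to finite sets that do not depend on $z^0$. If $M$ is copositive, (C) does not occur.*

*Proof.* Case (a) of Theorem 1 is (A). In case (b), Proposition 4 excludes (b2), so Theorem 2 gives (B) and the finiteness statement for $v$. In case (c), Proposition 5 gives (C), because
$$\mu-1=\frac{(\sqrt\lambda-1)(\sqrt\lambda+1-\omega)}{\omega\sqrt\lambda}>0 .$$

If $I$ is the support of a nonzero solution of $(0,\mu D+L+L^T)$, then $\det(\mu D+L+L^T)_{II}=0$. Since $D_{II}$ is positive definite, each $I$ allows finitely many $\mu$. Each $\mu$ allows at most two values of $\lambda$. The last assertion follows from Corollary 1. ∎

The equation in (C) is Young's relation between the eigenvalues of the SOR and Jacobi iterations [16]. Here it holds for the nonlinear iteration from every starting point that leads to exponential growth, with no nondegeneracy assumption.

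## SECTION 4

## EXAMPLES

### 4.1. The Need for Symmetry.

**Example 1.** Take $1\times1$ blocks, $\omega=1$, $q=(-1,0)$ and
$$M=\begin{pmatrix}1&2\\-2&1\end{pmatrix}.$$
From $z^0=0$ the iterates alternate between $(0,0)$ and $(1,2)$. Here $x^TMx=\|x\|^2$ and the diagonal blocks are symmetric. These are the hypotheses announced in Section 1.1 of [3], so symmetry of the whole matrix must be added to them.

### 4.2. The Need for Stationarity.

**Example 2.** Fix any $\omega\in(1,2)$ and put $\nu=(\omega-1)/\omega$. Use two blocks, $z=(a,b;\,c,g)$, with
$$M_{11}=M_{22}=I,\qquad M_{12}=M_{21}=-\operatorname{diag}(1,\nu),$$
$$q=(-1,\nu;\,0,-1),\qquad z^0=(0,1;\,0,0).$$
This matrix is block tridiagonal and positive semidefinite. The first and third components of $q+Mz$ add up to $-1$, so there is no solution and case (b) holds.

Put $\epsilon=1-g$. Step 1 of Algorithm IV gives, in terms of the most recent values,
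$$\bar a=c+1,\qquad\bar b=\nu\max(0,-\epsilon),\qquad\bar c=a,\qquad\bar g=1+\nu b .$$
If $a\le c$ before a sweep, then $a$ and $c$ both increase, and $a\le c$ holds after it. These two variables therefore never shorten a step.

Suppose a sweep begins with $b>0$ and $0<\epsilon\le1$, as the first one does. Then $\bar b=0$, and the first block has step length $1$. The sweep ends with $b=0$ and with $\epsilon$ replaced by $-(\omega-1)\epsilon$. In the next sweep both blocks have step length $\omega$. It ends with $b=(\omega-1)^2\epsilon>0$ and with the original $\epsilon$ multiplied by $(\omega-1)^2(2-\omega)\in(0,1)$. By induction, $\omega_1^k$ alternates between $1$ and $\omega$, while $\omega_2^k=\omega$.

Let $x_k=a_k-c_k\le0$. Then
$$a_{k+1}-a_k=\omega_1^k(1-x_k),\qquad x_{k+1}=-\nu\,(c_{k+1}-c_k).$$
If $d^k$ converged, the second equation would make $x_k$ converge. The first would then make $\omega_1^k$ converge, which is false. So (b1) fails. Since $Mz^k$ is bounded, (b2) fails as well. Thus Theorems 2 and 3 do not extend to all runs of Algorithm IV, for any $\omega\in(1,2)$.

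### 4.3. The Need for a Consistent Ordering.

**Example 3.** Let $M$ be the Horn matrix, which is copositive [9]. It has order $5$, with $m_{jj}=1$, $m_{j,j\pm1}=-1$ and $m_{j,j\pm2}=1$, indices being taken modulo $5$. Use $1\times1$ blocks, $q=(-1,\dots,-1)$, and any $\omega\in(1,2)$. Every run is stationary.

Start from $z^0=t(1,1,0,0,0)$, so that $f(z^0)=-2t$. Choose $t$ so large that this is below the finitely many values of $f$ at solutions. Then case (b) holds. We show that (b1) is impossible, so that (b2) occurs.

Suppose (b1) holds, with drift $v\in S$. Every vector $x$ satisfies
$$(Mx)_j+(Mx)_{j+1}=2x_{j+3}.$$
If $v_j>0$, then $(Mv)_j=0$, so a neighboring component of $v$ is positive. If $v_j$ and $v_{j+1}$ are positive, the identity gives $v_{j+3}=0$. The support of $v$ therefore consists of two or three consecutive indices. The matrix, the vector $q$ and the cyclic order of the updates are invariant under rotation of the indices. So we may take the support to be $\{1,2,3\}$ or $\{1,2\}$.

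Let $F=q+Mz$, evaluated at the current point within a sweep. An update replaces $z_j$ by $\max(0,z_j-\omega F_j)$. If the new value is positive, then $F_j$ afterwards equals $1-1/\omega$ times the increment of $z_j$. Also, $(Mv)_j>0$ implies that $z_j$ is eventually zero.

*Case 1. The support is $\{1,2,3\}$.* Here $(Mv)_4=2v_1$ and $(Mv)_5=2v_3$. So eventually $z_4=z_5=0$, and then $F_1=F_3$. Each late update of $z_3$ is an increase and leaves $F_3>0$. The next update of $z_1$ is therefore a decrease. This contradicts $d^k\to v$ with $v_1>0$.

*Case 2. The support is $\{1,2\}$.* Here $(Mv)_4>0$, so eventually $z_4=0$. Then
$$F_5=F_2+2z_3,\qquad F_3=2z_5-2-F_2 .$$
Just after the update of $z_2$, the value of $F_2$ tends to $(1-1/\omega)v_2>0$. The increments of $z_3$ tend to zero. Hence $F_5$ exceeds a fixed positive number at every late update of $z_5$. The increments of $z_5$ also tend to zero, so eventually $z_5=0$. But then $F_3<-2$ at every late update of $z_3$, and $z_3$ increases by more than $2\omega$. This contradicts $v_3=0$.

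Thus the iterates grow linearly and have no limiting direction. The ordering hypothesis cannot be omitted from Theorem 3, even for copositive matrices.
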